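# Learning Mixture Models without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a mixture of $k$ distributions from a parametric family by minimizing an average loss over exactly $k$ candidate components. The likelihood has spurious local optima already for three Gaussians. We show that a different loss removes them. For every identifiable family on a compact parameter set, every $k$, and any prescribed lower bounds on the separation and the weights, we construct a loss with the following properties:

1. Every local minimum of the population risk is global, and every other critical point is a strict saddle.
2. The minima are the true components, up to permutation and an arbitrarily small error. The error is zero for many standard families.
3. Given enough samples, the empirical risk has the same kind of landscape.

A randomized version covers Gaussians with arbitrary unknown covariances in any dimension. For identity covariance we give explicit losses, with convergence guarantees for gradient descent and stochastic gradient descent.

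## 1 Introduction

Mixture models are usually fitted by local search, using EM, Lloyd's algorithm or gradient descent. These methods share a way of failing. Several fitted centers settle on one true component, while a single center is left to account for several others. The usual remedies are careful seeding, restarts and extra centers.

Are these traps forced by the problem, or do they come from the choice of loss? This paper shows that they come from the loss. One design removes them for every identifiable family, for any number of components and in any dimension. It uses no extra centers and does not fit the mixing weights.

### 1.1 Setup and known issues with the likelihood

Let $\{P_z: z\in Z\}$, with $Z\subseteq\mathbb R^d$, be a family of distributions on a metric space, weakly continuous in $z$. We observe samples
$$x\sim\sum_{i=1}^k a_iP_{b_i^\star},\qquad a_i>0,\quad \sum_i a_i=1,$$
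and want to recover $B^\star=(b_1^\star,\dots,b_k^\star)$. The mixture is *$\delta$-separated* if $\|b_i^\star-b_j^\star\|\ge\delta$ for $i\ne j$. It is a *$(\delta,\alpha)$-mixture* if also $a_i\ge\alpha$ for all $i$. The number $\delta$ may be tiny, so the components may overlap almost completely.

A *loss* is a function $\ell(B,x)$ of $k$ centers $B=(b_1,\dots,b_k)\in(\mathbb R^d)^k$ and one sample. Its population risk is
$$G(B)=\mathbb E\,[\ell(B,x)].$$
The loss is fixed before the mixture is chosen. The restriction to one sample matters: an arbitrary function of the whole data set could simply run another estimator and measure the distance to its output.

Srebro [Sre07] asked whether the population likelihood of a Gaussian mixture can have non-global local maxima. Jin et al. [JZB+16] showed that it can, even for three well-separated components of equal weight. They also gave mixtures on which randomly initialized EM fails with probability $1-e^{-\Omega(k)}$. The $k$-means objective has similar local minima [QZC20]. These results leave open whether some other loss avoids them.

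### 1.2 Our contributions

We answer this question affirmatively for every identifiable family (Theorem 2.2). The minimizers are exactly the true components for location families with any known noise, for products of Poisson distributions, for many exponential families, and for linear regressions (Proposition 2.3).

Gaussians with unknown means and covariances are not identifiable in the sense we need. We show that they become so after deleting a small random set of covariances. This gives a loss for mixtures of arbitrary Gaussians (Theorem 2.4).

For identity covariance we give a closed-form loss that needs no bound on the means or weights (Theorem 2.5). We also bound the running time of stochastic gradient descent on a variant of it (Theorem 2.6).

### 1.3 Related work

EM converges globally for two balanced Gaussians [XHM16, DTZ17]. Chen et al. [CSXZ20] describe the local optima that appear with more components. Three recent works are closest to ours.

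- The preprint [EM26] shows that on the real line, with free weights, the likelihood of a Gaussian location mixture has no spurious local maxima.
- Zhou et al. [ZXFD25] prove that randomly initialized gradient EM learns well-separated mixtures with $\Omega(k\log k)$ fitted components.
- Tyurin [Tyu26] analyzes a score-matching objective under a separation condition and a particular random initialization.

To our knowledge, no loss over exactly $k$ centers was known to be free of spurious local minima for general $k$ and $d$, even for Gaussians with identity covariance. Moment and Fourier methods [MV10, BS10, QGR+22] learn mixtures by other means, often faster than our bounds. Our results concern the landscape.

Objectives without spurious local minima are known for orthogonal tensor decomposition [GHJY15] and for one-hidden-layer networks with linearly independent weights [GLM17]. We use two techniques that appear in [GLM17]: estimating a prescribed function of the hidden parameters from samples, and testing the Hessian one block at a time. We do not need linear independence.

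Our argument for a single block is a weighted form of Earnshaw's theorem. Panigrahy et al. [Pan+17] used that theorem to learn networks one node at a time. Products of distances appear as fitting criteria for univariate mixtures in [Lin89, PTF07]. The complex-noise estimator of Section 4.2 is due to Stefanski [Ste89].

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm i=\sqrt{-1}$. Throughout, $m=\min\{d,k\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\operatorname{dist}(B)$ for the Euclidean distance from $B$ to the nearest permutation of $B^\star$. A function of $B$ is *symmetric* if it is invariant under permuting the centers.

## 2 Main Results

**Definition 2.1.** A smooth symmetric function on $(\mathbb R^d)^k$ is *$\varepsilon$-benign* if the following hold.

1. It has exactly $k!$ local minima. They are permutations of one another, are global minima, and have positive definite Hessians.
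2. These minima satisfy $\operatorname{dist}(B)\le\varepsilon$.
3. At every other critical point, the Hessian has a negative eigenvalue.

### 2.1 A loss for every identifiable family

The family is *identifiable* if distinct probability measures $\nu$ on $Z$ give distinct mixtures $\int P_z\,d\nu(z)$ [Tei61]. A function on $Z$ is *estimable* if it equals $z\mapsto\mathbb E_{x\sim P_z}[g(x)]$ for a bounded measurable $g$.

For exact recovery we use a stronger condition. The family is *smoothly identifiable* if there is a bounded open set $\Omega\supset Z$ such that every polynomial is a limit, in $C^3(\Omega)$, of smooth functions whose restrictions to $Z$ are estimable. This implies identifiability, because the mixture then determines all moments of $\nu$.

**Theorem 2.2.** *Let $Z$ be compact and the family identifiable. For all $k$ and all $\delta,\alpha,\varepsilon>0$, there is a loss such that the following hold for every $(\delta,\alpha)$-mixture of $k$ components.*

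1. *The population risk is $\varepsilon$-benign.*
2. *If the family is smoothly identifiable, the population risk is $0$-benign.*
3. *With $n\ge K\log(2/p)$ samples, the empirical risk is $\varepsilon$-benign with probability at least $1-p$. In the smoothly identifiable case, its minima also satisfy $\operatorname{dist}(B)\le K\sqrt{\log(2/p)/n}$. Here $K$ depends only on the family and on $k,\delta,\alpha,\varepsilon$.*

**Proposition 2.3.** *The following families are smoothly identifiable on every compact parameter set.*

1. *Location families $x=z+\xi$, for any known noise distribution.*
2. *Products of Poisson distributions with mean vector $z$.*
3. *Exponential families with densities $e^{\langle z,x\rangle-A(z)}$, if the support of the base measure has an interior point and $Z$ lies in the interior of $\{A<\infty\}$.*
4. *Linear regressions $x=(u,\langle z,u\rangle+\xi)$, if $u,\xi$ are independent with known distributions and the support of $u$ has an interior point.*

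Both statements are proved in Section 6.

### 2.2 Gaussians with unknown covariances

Now let $z=(\mu,\Sigma)$ and $P_z=\mathcal N(\mu,\Sigma)$ on $\mathbb R^q$, so that $d=q+q(q+1)/2$. Separation refers to the pairs $(\mu,\Sigma)$, so components may share a mean.

**Theorem 2.4.** *Let $Z$ be any compact set of mean–covariance pairs. For all $k$ and all $\delta,\alpha,\varepsilon,p>0$, there is a random loss with the following property. For each $(\delta,\alpha)$-mixture of $k$ Gaussians with parameters in $Z$, the population risk is $\varepsilon$-benign with probability at least $1-p$.*

The randomness is a single uniform number, drawn independently of the data. The proof is in Appendix A.

### 2.3 Explicit losses for identity covariance

All our losses are built from the functions
$$h(r)=\frac{3(r^2-\sin^2r)}{r^4},\qquad \varphi(r)=1-h(r/\delta)^M,\qquad \psi(B,z)=\prod_{j=1}^k\varphi(\|b_j-z\|).\tag{2.1}$$
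Here $M=C_0m$, where $C_0$ is a sufficiently large universal integer. The risk we aim to produce is
$$F(B)=\sum_{i=1}^ka_i\,\psi(B,b_i^\star).\tag{2.2}$$

The function $\psi$ extends to an entire function of $z$ (Section 4.1). For $P_z=\mathcal N(z,I_d)$, define
$$\ell(B,x)=\mathbb E_{\omega\sim\mathcal N(0,I_d)}\big[\psi(B,x+\mathrm i\omega)\big].\tag{2.3}$$

**Theorem 2.5.** *The loss (2.3) is real and bounded. For every $\delta$-separated mixture of $k$ Gaussians with identity covariance, the following hold.*

1. *The population risk equals $F$.*
2. *$F$ is $0$-benign.*
3. *Gradient descent on $F$, with any fixed step size in $(0,c\delta^2/m^2]$, converges to a permutation of $B^\star$ from almost every initial point.*

Our bound on the size of (2.3) is exponential in $k^2$. In Appendix B we give a second explicit loss, which accepts a small bias in return for a much better dependence on $k$. For $0<\varepsilon\le\min\{1,\delta\}$ and $D\ge\delta$, put
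$$L=\log\frac{kd(2+D)}{\alpha\varepsilon}.\tag{2.4}$$

**Theorem 2.6.** *Consider a $(\delta,\alpha)$-mixture of Gaussians with identity covariance and $\|b_i^\star\|\le D$. Run perturbed stochastic gradient descent on the loss (B.1), from any initial centers of norm at most $D$. With probability at least $0.99$, it reaches an iterate with $\operatorname{dist}(B)\le\varepsilon$ within*
$$\exp\!\big(O(d^2L+d^5L^2/\delta^2)\big)$$
*steps, each using one sample.*

In fixed dimension this bound is polynomial when $\delta\ge\sqrt L$. It is quasi-polynomial when $\delta\ge L^{-O(1)}$, where the components overlap heavily.

## 3 Overview: Choosing the Risk and the Loss

### 3.1 What can a loss see?

Every population risk has the form $\sum_ia_i\Psi(B,b_i^\star)$, where $\Psi(B,z)=\mathbb E_{x\sim P_z}[\ell(B,x)]$. Identifiability makes the estimable functions dense among continuous functions. We can therefore choose $\Psi$ almost freely, provided its landscape tolerates small errors.

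What remains is a geometric problem. We need one function $\Psi$ for which this sum is benign for all positions $b_i^\star$ and all weights $a_i$.

### 3.2 How can the centers avoid getting stuck?

A natural first attempt is $\Psi=\prod_j\|b_j-z\|^2$, which has the right zeros. It fails for $d\ge3$. Take $k=d+1$ equal weights on the vertices of a regular simplex inscribed in the unit sphere. Then $B=0$ is a critical point, and its Hessian form is
$$\frac4d\Big\|\sum_jv_j\Big\|^2+\Big(2-\frac4d\Big)\sum_j\|v_j\|^2>0\qquad(v\neq0).$$

The product structure is still useful. For any product of this kind, the Hessian of the risk is a block-diagonal matrix plus $k$ positive rank-one terms, one per true component. At a critical point the $k$ vectors in these terms are linearly dependent, so together they have rank at most $k-1$. If each of the $k$ blocks has a negative direction, then some combination of these directions avoids all the positive terms.

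It thus suffices to choose the factor $\varphi$ so that every block has a negative direction. Seen from one center, all true components but the nearest are at distance at least $\delta/2$. We make $\log\varphi$ strongly superharmonic at those distances, and radially concave at all distances. A weighted trace combines the two properties.

## 4 The Kernel and the Formula for the Population Risk

### 4.1 Properties of the kernel

For $r>0$ let
$$f(r)=\log\varphi(r),\qquad \sigma(r)=-\frac{rf''(r)}{f'(r)}.$$

**Lemma 4.1.** *If $C_0$ is large enough, the following hold.*

1. *$\varphi$ increases from $0$ to $1$ on $[0,\infty)$, and*
$$\varphi(r)\ge c\min\{1,r^2/\delta^2\},\qquad \frac{f'(r)}{r}\ge\frac1{\delta^{2}}\Big(\frac{c}{1+r^2/\delta^2}\Big)^{M+1}.$$
2. *$\sigma(r)\ge1/2$ for all $r>0$, and $\sigma(r)\ge5m$ for $r\ge\delta/2$.*
3. *For $\delta$-separated $B^\star$ and any $y\in\mathbb R^d$,*
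$$\sum_{i:\ \|y-b_i^\star\|\ge\delta/2}\big|f(\|y-b_i^\star\|/2)\big|\le1.$$
4. *$\varphi$ is even and entire, and $|\varphi(\zeta)|\le e^{2M|\operatorname{Im}\zeta|/\delta}$. Moreover, for some $\tau=c\delta/m$, we have $|\varphi(\zeta)|\le1$ whenever $|\operatorname{Im}\zeta|\le2\tau$.*

*Proof.* By scaling, take $\delta=1$. The function $h$ is even, entire and positive on $\mathbb R$, with $h(0)=1$. Differentiation gives
$$h'(r)=-\tfrac32r^{-5}A(2r),\qquad A(u)=u^2+u\sin u+4\cos u-4.$$
We have $A(0)=0$ and
$$A'(u)=(2+\cos u)\Big(u-\frac{3\sin u}{2+\cos u}\Big).$$
The last factor vanishes at $0$ and has derivative $(1-\cos u)^2/(2+\cos u)^2$. Hence $h'<0$ on $(0,\infty)$.

Put $\gamma=-\log h$, so that $\gamma'>0$ on $(0,\infty)$. Near zero, $\gamma$ is analytic with $\gamma(r)=\frac2{15}r^2+O(r^4)$. At infinity, $\gamma'(r)=2/r+O(r^{-2})$ and $\gamma''(r)=O(r^{-2})$. By continuity, for all $r>0$,
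$$h(r)\ge\frac c{1+r^2},\qquad\frac{\gamma'(r)}r\ge\frac c{1+r^2},\qquad\Big|\frac{r\gamma''(r)}{\gamma'(r)}\Big|\le C.\tag{4.1}$$

*Part 1.* We have $\varphi\ge1-h\ge c\min\{1,r^2\}$. Also $f'=M\gamma'/(e^{M\gamma}-1)\ge\gamma'h^M$, and (4.1) applies.

*Part 2.* Differentiating $\log f'$ gives
$$\sigma=-\frac{r\gamma''}{\gamma'}+\frac{Mr\gamma'}{1-e^{-M\gamma}}.$$
Since $1-e^{-M\gamma}\le M\gamma$, we get $\sigma\ge-r\gamma''/\gamma'+r\gamma'/\gamma$. This lower bound does not depend on $M$ and tends to $1$ as $r\to0$. So $\sigma\ge1/2$ on $(0,r_0]$ for a universal $r_0\le1/2$. For $r\ge r_0$, (4.1) gives $\sigma\ge cM-C\ge5m$.

*Part 3.* The points $b_i^\star$ lie in an affine space of dimension at most $m$. By a volume comparison, at most $(2t+1)^m$ of them are within distance $t$ of $y$. If $t_1\le t_2\le\cdots$ are the distances in the sum, then $(2t_n+1)^m\ge\max\{n,2\}$.

For $t\ge1/2$ we have $h(t/2)\le(2t+1)^{-c}$, because $\gamma(t/2)/\log(2t+1)$ is positive and tends to $2$. Therefore $h(t_n/2)^M\le\max\{n,2\}^{-cC_0}$. For large $C_0$, the sum is at most $2\sum_n\max\{n,2\}^{-cC_0}\le1$.

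*Part 4.* An entire function of exponential type $\beta$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{\beta|\operatorname{Im}\zeta|}$ [Boa54, Theorem 6.2.4]. This applies to $\varphi$ with $\beta=2M$.

In the strip $|\operatorname{Im}\zeta|\le1$ we have $h'/h\to0$ at infinity, and $h$ has no real zeros. So $|h'/h|\le C$ on a strip of universal width. For $|\operatorname{Im}\zeta|\le c/M$ we can then write $h(\zeta)^M=\theta e^w$, with $\theta=h(\operatorname{Re}\zeta)^M\in(0,1]$ and $|w|\le1/2$. Thus $|\varphi(\zeta)|\le1-\theta+\theta|1-e^w|\le1$. ∎

Since $\varphi$ is even, $\varphi\big((\sum_ly_l^2)^{1/2}\big)$ is an entire function of $y\in\mathbb C^d$. This defines the extension of $\psi$. The identity $(\operatorname{Im}\sqrt w)^2=(|w|-\operatorname{Re}w)/2$ shows that $|\operatorname{Im}(\sum_ly_l^2)^{1/2}|\le\|\operatorname{Im}y\|$. Hence, for real $B$,
$$|\psi(B,z)|\le e^{2kM\|\operatorname{Im}z\|/\delta}.\tag{4.2}$$

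Also $|\psi|\le1$ whenever $z$ and all $b_j$ have imaginary parts of norm at most $\tau$. By Cauchy's estimates, every partial derivative of $\psi$ is bounded on the real domain. In particular, for real $B$ and any real unit direction $v$ in the variable $B$,
$$|\partial_v^{\,n}\psi(B,z)|\le n!\,\tau^{-n}\qquad\text{if }\|\operatorname{Im}z\|\le\tau.\tag{4.3}$$

### 4.2 The population risk for identity covariance

*Proof of Theorem 2.5, part 1.* The loss is bounded by (4.2). It is real because $\omega$ and $-\omega$ have the same law.

Let $x=z+\xi$ with $\xi\sim\mathcal N(0,I_d)$. The vector $w=\xi+\mathrm i\omega$ has the same law as $e^{\mathrm i\theta}w$ for every $\theta$. By the mean value property,
$$\mathbb E\,\psi(B,z+w)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\psi(B,z+e^{\mathrm i\theta}w)\,d\theta=\psi(B,z),$$
where (4.2) justifies the exchange of integrals. Averaging over the components gives $F$. ∎

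## 5 Landscape of the Risk $F$

In this section $B^\star$ is $\delta$-separated. Define
$$\kappa(\rho)=\frac18\inf_{0<r\le\rho}\frac{f'(r)}r,$$
which is positive by Lemma 4.1. The following inequality underlies all our results.

**Theorem 5.1.** *If $F(B)>0$ and $\|b_j-b_i^\star\|<\rho$ for all $i,j$, then*
$$\lambda_{\min}(\nabla^2F(B))\le\frac{k\,\|\nabla F(B)\|^2}{F(B)}-\kappa(\rho)F(B).$$

### 5.1 Step 1: A negative direction for one center

**Lemma 5.2.** *Let $w_1,\dots,w_k>0$, and let $b$ satisfy $0<\|b-b_i^\star\|\le\rho$ for all $i$. Then the matrix $H=\sum_iw_i\nabla_b^2f(\|b-b_i^\star\|)$ satisfies*
$$\lambda_{\min}(H)\le-\kappa(\rho)\sum_iw_i.$$

*Proof.* Write $b-b_i^\star=r_iu_i$ with $\|u_i\|=1$. Then
$$H=\sum_iw_i\frac{f'(r_i)}{r_i}N_i,\qquad N_i=I-(1+\sigma(r_i))u_iu_i^\top.$$
Assume that $r_1$ is the smallest distance. Separation gives $r_i\ge\delta/2$ for $i\ne1$.

Let $\Pi$ be the orthogonal projection onto the span of the $u_i$, and set
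$$W=\Pi+3m\,u_1u_1^\top.$$
Then $W\succeq0$ and $\operatorname{tr}W\le4m$. Moreover $u_1^\top Wu_1=1+3m$, and $u_i^\top Wu_i\ge1$ for all $i$. Part 2 of Lemma 4.1 gives
$$\langle W,N_1\rangle\le4m-\tfrac32(1+3m)\le-\tfrac m2,$$
$$\langle W,N_i\rangle\le4m-(1+5m)\le-\tfrac m2\qquad(i\ne1).$$
Therefore $\lambda_{\min}(H)\operatorname{tr}W\le\langle W,H\rangle\le-4m\,\kappa(\rho)\sum_iw_i$. The claim follows from $0<\operatorname{tr}W\le4m$. ∎

### 5.2 Step 2: Moving all the centers together

*Proof of Theorem 5.1.* Both sides are continuous where $F>0$, so we may assume that no $b_j$ equals any $b_i^\star$. Put
$$S_i(B)=\sum_jf(\|b_j-b_i^\star\|),\qquad w_i=a_ie^{S_i(B)}.$$
Then $F=\sum_iw_i$ and $\nabla F=\sum_iw_i\nabla S_i$. Each $S_i$ is a sum of functions of single centers, so
$$\nabla^2F=\sum_iw_i\nabla S_i\nabla S_i^\top+\operatorname{diag}(H_1,\dots,H_k),$$
where $H_j$ is the matrix of Lemma 5.2 at $b=b_j$.

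Take a bottom eigenvector of each block. These span a $k$-dimensional subspace on which the block-diagonal form is at most $-\kappa(\rho)F\|v\|^2$.

Choose $i_0$ with $w_{i_0}\ge F/k$. The subspace contains a unit vector $v$ orthogonal to the $k-1$ vectors $\nabla S_i$ with $i\ne i_0$. For this vector, $\langle\nabla F,v\rangle=w_{i_0}\langle\nabla S_{i_0},v\rangle$. Hence
$$v^\top\nabla^2F\,v\le\frac{\langle\nabla F,v\rangle^2}{w_{i_0}}-\kappa(\rho)F\le\frac{k\|\nabla F\|^2}F-\kappa(\rho)F.\qquad∎$$

### 5.3 Step 3: From small risk to recovery

Although $\psi$ is a product of $k$ factors smaller than one, the next bound loses nothing with $k$.

**Lemma 5.3.** *If all $a_i\ge\alpha$, then $F(B)\ge c\,\alpha\min\{1,\operatorname{dist}(B)^2/\delta^2\}$.*

*Proof.* Call $b_i^\star$ *covered* if some center is at distance less than $\delta/2$ from it. Choose one such center as its representative. Different components have different representatives.

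For $l\ne i$, the representative of $b_l^\star$ is at distance at least $\|b_l^\star-b_i^\star\|/2$ from $b_i^\star$. Since $|f|$ is decreasing, part 3 of Lemma 4.1 shows that the representatives of the other components contribute at most $1$ in total to $-\log\psi(B,b_i^\star)$.

Suppose that $u\ge1$ components are uncovered. Then exactly $u$ centers are not representatives. By part 3 again, each of them contributes at most $1$ to the sum of $-\log\psi(B,b_i^\star)$ over uncovered $i$. This sum is therefore at most $2u$. So one of its terms is at most $2$, and $F\ge\alpha e^{-2}$.

If every component is covered, relabel so that $b_i$ represents $b_i^\star$. Then
$$F\ge\frac\alpha e\sum_i\varphi(\|b_i-b_i^\star\|)\ge c\,\alpha\operatorname{dist}(B)^2/\delta^2.\qquad∎$$

*Proof of Theorem 2.5, parts 2 and 3.* The function $F\ge0$ vanishes at the permutations of $B^\star$. By Lemma 5.3, these are its only zeros and their Hessians are positive definite. By Theorem 5.1, the Hessian at every other critical point has a negative eigenvalue. This proves part 2.

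For part 3, take a step size below $\tau^2/2$. We can write $\nabla_{b_j}F=\sum_ic_{ij}(b_j-b_i^\star)$, where $c_{ij}\ge0$ and
$$\sum_ic_{ij}\le\sup_{r>0}\varphi'(r)/r\le\sup|\varphi''|\le2\tau^{-2}.$$
So all centers remain in the convex hull of the initial centers and the true means. By (4.3), the gradient is $2\tau^{-2}$-Lipschitz.

We now use two facts about gradient descent with step size below the reciprocal of the Lipschitz constant. Bounded iterates on a real-analytic function converge to a critical point [AMA05]. The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [LPP+19]. Together with part 2, these prove part 3. ∎

### 5.4 Stability under perturbation

The function $F$ flattens out at infinity, so we confine the centers before perturbing it. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,2]$ and $\chi'=1$ on $[3,\infty)$. Let
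$$R(B)=D\sum_j\chi(\|b_j\|/D).$$

**Proposition 5.4.** *Let $0<\varepsilon\le\min\{1,\delta\}$ and $D\ge\delta$, and define $L$ by (2.4). There is $\eta=e^{-O(mL)}$ with the following property, for every $(\delta,\alpha)$-mixture with $\|b_i^\star\|\le D$. Suppose $E$ is smooth and symmetric, with $\|\nabla E\|\le\eta$ and $\|\nabla^2E\|\le\eta$ everywhere. Then $G=F+R+E$ satisfies:*

1. *If $\|\nabla G(B)\|\le\eta$ and $\nabla^2G(B)\succeq-\eta I$, then $\operatorname{dist}(B)\le\varepsilon$.*
2. *$G$ is $\varepsilon$-benign, and its minima satisfy $\operatorname{dist}(B)\le C\delta^2\|\nabla E(B^\star)\|/\alpha$.*

*Proof.* By Lemma 5.3, $\nabla^2F(B^\star)\succeq2\lambda I$ with $\lambda=c\alpha/\delta^2$. By (4.3), $\nabla^2F\succeq\lambda I$ within distance $c\lambda\tau^3$ of $B^\star$. Decrease $\varepsilon$ so that it is below both this radius and $\delta/4$. This changes $L$ by at most a constant factor. Let $\kappa=\kappa(4D)$. Lemma 4.1 gives $\kappa\ge e^{-O(mL)}$.

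*Part 1.* Put $w_i=a_i\psi(B,b_i^\star)$ and $r_{ij}=\|b_j-b_i^\star\|$. If $\|b_j\|\ge2D$, then
$$\Big\langle\nabla_{b_j}F,\frac{b_j}{\|b_j\|}\Big\rangle\ge D\sum_iw_i\frac{f'(r_{ij})}{r_{ij}}\ge0.\tag{5.1}$$
So when $\|b_j\|\ge3D$, the outward derivative of $G$ is at least $1-\eta>\eta$. A point $B$ as in part 1 therefore has all $\|b_j\|<3D$, and all $r_{ij}<4D$.

If some $\|b_j\|\ge2D$, then (5.1) gives $8D\kappa F\le2\eta$. Otherwise $R$ vanishes near $B$, so $\|\nabla F\|\le2\eta$ and $\nabla^2F\succeq-2\eta I$. Theorem 5.1 then gives $\kappa F^2\le2\eta F+4k\eta^2$.

In both cases $F\le\eta\,e^{O(mL)}$. For a suitable $\eta=e^{-O(mL)}$, Lemma 5.3 gives $\operatorname{dist}(B)\le\varepsilon$.

*Part 2.* Require also that $\eta<\lambda\varepsilon/2$. On the ball of radius $\varepsilon$ around $B^\star$, we have $R=0$ and $\nabla^2G\succeq\frac\lambda2I$. Also $\nabla G(B^\star)=\nabla E(B^\star)$. So the gradient points outward on the boundary of the ball, and the ball contains exactly one critical point. It is a local minimum within $2\|\nabla E(B^\star)\|/\lambda$ of $B^\star$.

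By symmetry, the $k!$ disjoint balls around the permutations of $B^\star$ give $k!$ local minima of equal value. By part 1, the Hessian at every other critical point has an eigenvalue below $-\eta$. Finally, $G$ attains its infimum, because it increases whenever a center moves outward beyond radius $3D$. So these local minima are global. ∎

## 6 Losses for General Families

We now prove Theorem 2.2. We may assume $\varepsilon\le\min\{1,\delta\}$. Choose $D\ge\delta$ so that $Z$ lies in the ball of radius $D$, and let $\eta$ be given by Proposition 5.4.

### 6.1 Approximating the risk

**Lemma 6.1.** *If $Z$ is compact and the family is identifiable, the continuous estimable functions are dense in $C(Z)$.*

*Proof.* Otherwise, by Hahn–Banach, some nonzero signed measure $\nu$ annihilates $z\mapsto\mathbb E_{P_z}[g]$ for every bounded continuous $g$. Then $\int P_z\,d\nu=0$. The positive and negative parts of $\nu$ thus have equal mass and give the same mixture, contradicting identifiability. ∎

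*Proof of Theorem 2.2, part 1.* Fix a cube containing $Z$, and containing $\Omega$ in the smoothly identifiable case. The tensor-product Bernstein operators on this cube have the form $u\mapsto\sum_lu(y_l)p_l$, with finitely many points $y_l$ and polynomials $p_l$. They converge to the identity at each element of $C^3$, and hence uniformly on precompact subsets of $C^3$.

The functions $\partial_B^\beta\psi(B,\cdot)$, for all $B$ and $|\beta|\le2$, are bounded in $C^4$. So they form a precompact subset of $C^3$. Therefore
$$\sum_l\psi(B,y_l)\,p_l(z)$$
approximates $\psi(B,z)$ as closely as we wish, uniformly in $B$, together with up to two derivatives in $B$ and three in $z$.

After fixing this sum, use Lemma 6.1 to replace each $p_l$ by an estimable function $\tilde p_l(z)=\mathbb E_{P_z}[g_l]$ that is uniformly close to it on $Z$. Define
$$\ell(B,x)=R(B)+\sum_lg_l(x)\,\psi(B,y_l),$$
$$\Delta(B,z)=\sum_l\tilde p_l(z)\,\psi(B,y_l)-\psi(B,z).$$
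The population risk is $F+R+E$, where $E(B)=\sum_ia_i\Delta(B,b_i^\star)$. With sufficiently accurate approximations, $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $\eta/4$ for every mixture. Proposition 5.4 finishes the proof. ∎

### 6.2 Removing the bias

*Proof of Theorem 2.2, part 2.* By Proposition 5.4, it suffices to correct the loss so that $\nabla E(B^\star)=0$, while keeping $E$ small.

Let $\mathcal A$ be the compact set of $\delta$-separated configurations in $Z^k$. Let $\mathcal C$ be a compact symmetric neighborhood of $\mathcal A$ that consists of configurations of distinct points of $\Omega$. Let $\vartheta$ be a smooth symmetric cutoff, supported in the interior of $\mathcal C$ and equal to $1$ near $\mathcal A$.

For $B\in\mathcal C$, write
$$J_Bu=\big(u(b_j),\nabla u(b_j)\big)_{j\le k}\in\mathbb R^{k(d+1)}.$$
This map is onto already on polynomials of degree at most $2k-1$. To see this, apply it to affine functions multiplied by $\prod_{l\ne j}\|z-b_l\|^2$.

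Approximate a basis of these polynomials by smooth functions $e_1,\dots,e_N$ that are estimable on $Z$, say by statistics $g_1',\dots,g_N'$. By compactness, we can ensure that $A(B)=[J_Be_1,\dots,J_Be_N]$ has full row rank throughout $\mathcal C$. Its pseudoinverse $A(B)^\dagger$ is then smooth in $B$.

With these objects fixed, carry out the construction of Section 6.1 with each $\tilde p_l$ smooth and close to $p_l$ in $C^3(\Omega)$. Then $\Delta$ is as small as we wish, together with up to two derivatives in $B$ and three in $z$. Consequently
$$t(B)=\vartheta(B)\,A(B)^\dagger J_B\big[\Delta(B,\cdot)\big]\in\mathbb R^N$$
is as small as we wish in $C^2$. It is also symmetric, since permuting the centers permutes the rows of $A(B)$ and of $J_B$ in the same way.

Subtract $\sum_lt_l(B)g_l'(x)$ from the loss. The error becomes
$$\widetilde\Delta(B,z)=\Delta(B,z)-\sum_lt_l(B)e_l(z),$$
and we can keep its first two derivatives in $B$ below $\eta/2$ for $z\in Z$. For every $B$ near $\mathcal A$ and every $j$,
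$$\widetilde\Delta(B,b_j)=0,\qquad\nabla_z\widetilde\Delta(B,b_j)=0.$$
Differentiating the first identity in $B$ and using the second gives $\nabla_B\widetilde\Delta(B,z)|_{z=b_j}=0$. At $B=B^\star$, this yields $\nabla E(B^\star)=0$ for all weights. ∎

### 6.3 Finite samples

*Proof of Theorem 2.2, part 3.* In both constructions, $\ell-R$ is a finite sum of terms $g(x)u(B)$. Each $g$ is bounded, and each $u$ is smooth and symmetric with bounded first and second derivatives.

Apply Hoeffding's inequality to the finitely many statistics $g$. With probability at least $1-p$, the empirical and population gradients and Hessians differ everywhere by at most $K'\sqrt{\log(2/p)/n}$, where $K'$ depends only on the loss. Once this is below $\eta/2$, Proposition 5.4 gives both claims. ∎

### 6.4 Examples

*Proof of Proposition 2.3.* Let $\Omega$ be a small neighborhood of the convex hull of $Z$. Let $\mathcal H$ be the closure in $C^3(\Omega)$ of the complex-valued smooth functions that are estimable on $Z$.

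It suffices to show that $\mathcal H$ contains $v(z)e^{\langle t,z\rangle}$ for all $t$ in a nonempty open subset of $\mathbb R^d$ or $\mathrm i\mathbb R^d$, where $v$ is smooth and nowhere zero near $\overline\Omega$. Indeed, difference quotients at a point $t_0$ then give $v(z)e^{\langle t_0,z\rangle}$ times any polynomial. Every function smooth near $\overline\Omega$ is a $C^3$ limit of polynomials, so $\mathcal H$ contains all polynomials. Taking real parts gives real approximations.

We check this condition in each case.

1. For small $t$, the statistic $e^{\mathrm i\langle t,x\rangle}/\mathbb E e^{\mathrm i\langle t,\xi\rangle}$ has mean $e^{\mathrm i\langle t,z\rangle}$.
2. For $t\in(-1,0)^d$, the statistic $\prod_l(1+t_l)^{x_l}$ has mean $e^{\langle t,z\rangle}$.
3. Let $t$ be an interior point of the support. Indicators of shrinking balls around $t$, divided by their base measure, have means converging to $e^{\langle t,z\rangle-A(z)}$ with all derivatives.
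4. Write $x=(u,y)$ and fix a small $\theta\ne0$. Multiply $e^{\mathrm i\theta y}/\mathbb Ee^{\mathrm i\theta\xi}$ by normalized indicators that $u$ lies in shrinking balls around an interior point $u_0$ of its support. The means converge to $e^{\mathrm i\theta\langle u_0,z\rangle}$ with all derivatives. ∎

## 7 Conclusion

For identifiable mixture models, spurious local minima can be removed by changing the loss, with no change to the number of fitted components. The reason is a dimension count: $k$ centers supply $k$ directions of negative curvature, and at a critical point the data can block only $k-1$ of them.

The results have limits. Our losses need a lower bound on the separation. The general theorem gives no explicit sample bound, and the running time in Theorem 2.6 is exponential in a power of the dimension. For unknown covariances, the loss is randomized and its minima may have a small bias. We leave open whether these restrictions can be removed, and whether identifiability of finite mixtures alone is enough.

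## References

- [AMA05] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- [Boa54] R. P. Boas. *Entire Functions*. Academic Press, 1954.
- [BS10] M. Belkin, K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.
- [CSXZ20] Y. Chen, D. Song, X. Xi, Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040.
- [DTZ17] C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.
- [EM26] Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
- [GHJY15] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
- [GLM17] R. Ge, J. D. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. arXiv:1711.00501.
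- [JNG+21] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM*, 2021.
- [JZB+16] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NIPS*, 2016.
- [Lin89] B. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.*, 1989.
- [LPP+19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- [MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- [Pan+17] R. Panigrahy et al. Convergence results for neural networks via electrodynamics. arXiv:1702.00458.
- [PTF07] N. Paul, M. Terré, L. Fety. A global algorithm for clustering univariate observations. Preprint, 2007.
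- [QGR+22] M. Qiao, G. Guruganesh, A. Rawat, A. Dubey, M. Zaheer. A Fourier approach to mixture learning. *NeurIPS*, 2022.
- [QZC20] W. Qian, Y. Zhang, Y. Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694.
- [Sre07] N. Srebro. Are there local maxima in the infinite-sample likelihood of Gaussian mixture estimation? *COLT*, 2007.
- [SS07] G. Schmeisser, F. Stenger. Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.*, 2007.
- [Ste89] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.
- [Tei61] H. Teicher. Identifiability of mixtures. *Ann. Math. Statist.*, 1961.
- [Tyu26] A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876.
- [XHM16] J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NIPS*, 2016.
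- [ZXFD25] M. Zhou, W. Xu, M. Fazel, S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

## A Handling Unknown Covariances

The full Gaussian family is not identifiable, even on compact parameter sets. For example, stop a Brownian motion $W$ at the time $T$ when it leaves $[-1,1]$, or at time $1/2$ if that comes first. Then $\mathcal N(0,1)$ is the mixture of the laws $\mathcal N(W_T,1-T)$. This example uses a whole interval of variances. The next lemma shows that gaps restore identifiability.

Let $U=\{e_a+e_b:1\le a\le b\le q\}$, where the $e_a$ are the standard basis vectors. The numbers $u^\top\Sigma u$, for $u\in U$, determine $\Sigma$ linearly.

**Lemma A.1.** *Let $O\subset\mathbb R$ be dense. Let $Z'$ be a compact set of mean–covariance pairs such that $u^\top\Sigma u\notin O$ for all $(\mu,\Sigma)\in Z'$ and $u\in U$. Then the Gaussian family on $Z'$ is identifiable.*

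*Proof.* For a finite signed measure $\nu$ on $Z'$, define the entire function
$$\hat\nu(t)=\int\exp\big(t^\top\mu+\tfrac12t^\top\Sigma t\big)\,d\nu,\qquad t\in\mathbb C^q.$$
Call $\nu$ *null* if $\hat\nu\equiv0$. The difference of two mixing measures with the same mixture is null, so we must show that null measures vanish.

*Step 1: cutting at a gap.* Let $\nu$ be null, and take $u\in U$ and $v_0\in O$. Split $\nu=\nu_-+\nu_+$ according to the sign of $u^\top\Sigma u-v_0$. We claim that both parts are null.

By compactness, there is $\beta>0$ such that the following holds for every real $u'$ near $u$. On $Z'$, the quantity $u'^\top\Sigma u'-v_0$ has the same sign as $u^\top\Sigma u-v_0$ and has absolute value at least $\beta$. For such $u'$, consider the entire function
$$Q(\zeta)=e^{-v_0\zeta^2/2}\,\hat\nu_-(\zeta u')=-e^{-v_0\zeta^2/2}\,\hat\nu_+(\zeta u').$$
Use the first expression where $\operatorname{Re}\zeta^2\ge0$ and the second elsewhere. For a constant $K$, this gives
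$$|Q(\zeta)|\le K\exp\big(K|\zeta|-\tfrac\beta2|\operatorname{Re}\zeta^2|\big).$$

Thus $Q$ has exponential type and Gaussian decay on $\mathbb R$. By the Paley–Wiener theorem, its Fourier transform has compact support. By the Gaussian decay, that transform is also entire. Hence $Q\equiv0$.

Taking $\zeta=1$ shows that $\hat\nu_-$ vanishes on an open subset of $\mathbb R^q$, and therefore everywhere. This proves the claim.

*Step 2: separating the covariances.* Since $O$ is dense, finitely many cuts partition $Z'$ into cells on which $\Sigma$ varies as little as we wish. By Step 1, the restriction of $\nu$ to each cell is null. Approximating a continuous function $g(\Sigma)$ by functions that are constant on cells, we obtain
$$\int g(\Sigma)\exp\big(t^\top\mu+\tfrac12t^\top\Sigma t\big)\,d\nu=0.$$
For fixed real $t$, absorb the factor $e^{t^\top\Sigma t/2}$ into $g$. Then $\int g(\Sigma)e^{t^\top\mu}\,d\nu=0$ for every continuous $g$ and every real $t$. By the Stone–Weierstrass theorem, $\nu=0$. ∎

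*Proof of Theorem 2.4.* Let $O_0\subset\mathbb R$ be open and dense, with Lebesgue measure at most $p/(kq^2)$. Draw $\theta$ uniformly from $[0,1]$ and set
$$Z_\theta=\{(\mu,\Sigma)\in Z:\ u^\top\Sigma u\notin O_0+\theta\text{ for all }u\in U\}.$$
This set is compact, and the family on it is identifiable by Lemma A.1. Use the loss that Theorem 2.2 provides for $Z_\theta$, or any loss if $Z_\theta$ is empty.

A fixed mixture involves at most $kq^2$ numbers $u^\top\Sigma_iu$. Each lies in $O_0+\theta$ with probability at most $p/(kq^2)$. So with probability at least $1-p$, all components lie in $Z_\theta$, and the risk is $\varepsilon$-benign. ∎

## B Time and Sample Complexity

We prove Theorem 2.6. For a parameter $T\ge1$, let $t$ be uniform on $[-T,T]^d$ and let $\omega\sim\mathcal N(0,I_d)$ be independent of it. Define
$$\ell_T(B,x)=R(B)+\Big(\frac{2T}{\sqrt\pi}\Big)^d\,\mathbb E_{t,\omega}\Big[e^{\|t\|^2}\cos(2\langle t,\omega\rangle)\,\psi(B,x+\omega)\Big].\tag{B.1}$$
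One draw of $(x,t,\omega)$ gives an unbiased estimate of the gradient of its risk.

The bias of this loss is governed by the windowed sinc kernel
$$V(y)=\frac{\sin Ty}{\pi y}\,e^{-y^2/4},\qquad\|V\|_{L^1}\le2T.$$

**Lemma B.1.** *If $x\sim\mathcal N(z,I_d)$, then*
$$\mathbb E\,\ell_T(B,x)=R(B)+\int\psi(B,z+y)\prod_{l=1}^dV(y_l)\,dy.$$

*Proof.* The vector $y=x-z+\omega$ has density $(4\pi)^{-d/2}e^{-\|y\|^2/4}$. Given $y$, we have $\omega\sim\mathcal N(y/2,I/2)$, so
$$\mathbb E\big[e^{\|t\|^2}\cos(2\langle t,\omega\rangle)\mid y,t\big]=\cos\langle t,y\rangle.$$
The average of this over $t$ is $\prod_l\sin(Ty_l)/(Ty_l)$. Multiplying the factors gives the formula. ∎

The next estimate is a standard contour argument; compare [SS07].

**Lemma B.2.** *If $H$ is entire and $|H|\le A$ on the strip $|\operatorname{Im}y|\le s$, then*
$$\Big|\int_{\mathbb R}H(y)V(y)\,dy-H(0)\Big|\le\frac{2A}s\,e^{s^2/4-Ts}.$$

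*Proof.* Move the contour to $\operatorname{Im}y=-s$ and write $\sin Ty=(e^{\mathrm iTy}-e^{-\mathrm iTy})/(2\mathrm i)$. Then move the term containing $e^{\mathrm iTy}$ to $\operatorname{Im}y=s$. The pole at zero contributes $H(0)$. Each of the two remaining integrals has absolute value at most
$$\frac{A\,e^{s^2/4-Ts}}{2\pi s}\int_{\mathbb R}e^{-y^2/4}\,dy\le\frac As\,e^{s^2/4-Ts}.\qquad∎$$

*Proof of Theorem 2.6.* Write the population risk of (B.1) as $G=F+R+E$, and let $0<s\le\tau$. By (4.3), Lemma B.2 applies in each coordinate of $z$ to the first and second directional derivatives of $\psi$ in $B$, with $A=2\max\{1,\tau^{-2}\}$. Treating the coordinates one at a time gives
$$\|\nabla E\|,\ \|\nabla^2E\|\le\frac{2Ad}{s}\,(2T)^d\,e^{s^2/4-Ts}.\tag{B.2}$$

Set $\Lambda=C_1dL$, $s=\min\{\tau,\sqrt\Lambda\}$ and $T=\Lambda/s$. The last factor in (B.2) is at most $e^{-3\Lambda/4}$. The product of the other factors is $\exp(O(dL+d\log C_1))$. So for a large universal $C_1$, the bound is below the $\eta$ of Proposition 5.4. With these choices,
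$$T^2=\max\{\Lambda,\Lambda^2/\tau^2\}=O(dL+d^4L^2/\delta^2).$$

The multiplier of $\psi$ in (B.1) is at most $(2T)^de^{dT^2}$ in absolute value. Together with (4.3), this shows that the stochastic gradients, the second and third derivatives of $G$, the initial gap $G(B_0)-\inf G$, and $1/\eta$ are all bounded by
$$\Gamma=\exp\!\big(O(d^2L+d^5L^2/\delta^2)\big).$$

We now use the following guarantee [JNG+21]. Suppose a function has $\Gamma$-Lipschitz gradient and Hessian, initial gap at most $\Gamma$, and unbiased stochastic gradients bounded by $\Gamma$. Then stochastic gradient descent with added Gaussian noise, with suitable step size and noise level, visits a point satisfying
$$\|\nabla G\|\le\epsilon',\qquad\nabla^2G\succeq-\sqrt{\Gamma\epsilon'}\,I$$
with probability at least $0.99$. The number of steps is polynomial in $\Gamma$, $1/\epsilon'$ and the number of variables.

Take $\epsilon'=\eta^2/\Gamma$. By part 1 of Proposition 5.4, the visited point satisfies $\operatorname{dist}(B)\le\varepsilon$. ∎
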